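# Distinguishing Chaos from Noise at a Fixed Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system with states in a known cube is observed through an instrument that adds independent noise of known smooth density, and then reports one of finitely many cells. It is shown that if the system is uniformly hyperbolic, or more generally exponentially expansive, then one sufficiently fine partition determines its law exactly, among *all* stationary processes in the cube. The resolution needed depends on the noise and on the expansiveness constants, but not on the accuracy sought. For Lipschitz expansive maps with known constants, this yields an estimate of the map that converges at a polynomial rate along every trajectory, and a strongly consistent test against dynamical noise of any positive size. No mixing assumptions are made. Exact identification is also established for every process of zero entropy and, when the noise is Gaussian, for every invariant measure of the logistic and Hénon maps that is supported in a given bounded set.

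## 1 Introduction

Two questions recur in the analysis of irregular time series. Was the series generated by a deterministic rule, and if so, what is the rule? Nobel [14] studied the second question for systems with and without dynamical noise, and constructed consistent histogram estimates that require no mixing conditions. His estimates use the exact states of the system, and their partitions are refined without limit as the sample grows.

A physical instrument has finitely many possible readings, and does not acquire more when the experiment is prolonged. One would therefore expect that the rule can be learned only up to the resolution of the instrument, and that dynamical noise far below this resolution cannot be seen. For a noiseless instrument this is correct. The purpose of this paper is to show that it is false, for the standard models of chaos, when a little noise of known law precedes the rounding.

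### 1.1 Overview

The data considered here are the cells of a fixed finite partition that contain the noisy states $X_i+\varepsilon_i$. The states lie in a known cube, and the noise has a known density with two integrable derivatives. The principal result, Theorem 1, concerns exponentially expansive processes, a class that includes all invariant measures of expanding maps and of hyperbolic sets. Once the partition is fine enough, no other stationary process in the cube has readings with the same law. Nothing further is assumed about the competing process.

Theorem 3 gives a finite sample version for Lipschitz maps with known constants. It describes a scheme that either rejects determinism or produces a map. With high probability, any map it produces predicts the hidden states with average error $O(n^{-\gamma})$, however those states were generated.

Earlier work has emphasized the limits of such inference. Ornstein and Weiss [15] showed that certain chaotic flows agree with random processes up to an arbitrarily small viewing error. Werndl [18] studies the resulting observational equivalence of deterministic and stochastic models. Cencini *et al.* [3] argue that a signal can be called chaotic or noisy only relative to a scale. There is no conflict with these results, since the instrument considered here is noisy, has a known law, and is fixed before the competing process is chosen.

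Positive results have mostly required unrounded data. Adams and Nobel [1] reconstruct a measure preserving map from exact states. Lalley [9] and Lalley and Nobel [10] remove small bounded noise from expansive trajectories and show that Gaussian noise often cannot be removed. The latter paper asks whether estimation remains possible in that case. Gassiat, Le Corff and Lehéricy [6] identify hidden Markov chains from unrounded observations, even when the noise law is unknown. McGoff *et al.* [12] prove consistency of maximum likelihood up to equality of the laws of the observations. Theorem 1 gives conditions under which that equality identifies the hidden process. Tang *et al.* [17] fit parametric maps to noisy symbol statistics numerically. Further references can be found in the survey [13].

Several ideas used below are borrowed. The benefit of adding noise before rounding is known in engineering as dither [7]. A measure with finite support is determined by finitely many moments, because a nonnegative polynomial vanishes on its support [8], and Theorem 1 is an infinite dimensional relative of this fact. The decoder of Lemma 2 adapts the window matching of [9, 10]. The bookkeeping of Section 6 follows the pattern of cluster expansions in statistical mechanics. Theorem 5 builds on Furstenberg's filtering of zero entropy signals [5].

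### 1.2 Outline

The measurement model is defined in Section 2. Section 3 contains the identification theorem and a stability inequality that implies it. Estimation and testing are treated in Section 4. Two classes of systems that need not be expansive are considered in Section 5. The stability inequality is proved in Section 6.

## 2 Dynamical Data of Fixed Resolution

Let $I=[0,1]^d$, let $|\cdot|$ be the maximum norm, and let $S$ be the left shift on sequences. A *stationary law* is a shift invariant probability measure on $\Omega=I^{\mathbb Z}$. As in [14], two models for the states are of particular interest.

**Model I: No Noise.** The states satisfy $x_{i+1}=F(x_i)$.

**Model II: Dynamical Noise.** The states satisfy $X_{i+1}=F(X_i)+Z_{i+1}$, where $F$ is measurable and the $Z_i$ are i.i.d., centered, and independent of the initial state.

Fix nested finite Borel partitions $\pi_1,\pi_2,\ldots$ of $\mathbb R^d$ such that $\operatorname{diam}\pi_k[u]\to0$ for each $u$, where $\pi_k[u]$ is the cell containing $u$. Fix also a probability density $\rho$ whose weak derivatives of order at most two are integrable. It may be Gaussian, or it may have arbitrarily small compact support.

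**Definition:** The *record* of a sequence of states $X_i\in I$ at resolution $k$ is the finite valued sequence
$$Y_i=\pi_k[X_i+\varepsilon_i], \tag{1}$$
where the $\varepsilon_i$ are i.i.d. with density $\rho$ and independent of the states. A stationary law $P$ is *determined by* $\pi_k$ if no other stationary law has a record with the same distribution.

**Remark:** The noise in (1) is needed. Without it, the states could be moved at random within their cells and the record would not change.

For $y\in\pi_k$ let $p_y(u)=\int_y\rho(v-u)\,dv$, and let $V_k$ be the linear span of these functions. The spaces $V_k$ increase with $k$ and contain the constants. If two stationary laws have the same record distribution, they assign the same expectation to every finite product $\prod_i v_i(x_i)$ with $v_i\in V_k$. Equip $C^2(I)$ with the submultiplicative norm
$$\|f\|=\sum_{|\alpha|\le2}\frac1{\alpha!}\sup_I|\partial^\alpha f| ,$$
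where $|\alpha|$ denotes the order of the multi-index $\alpha$.

**Lemma 1** *The union of the spaces $V_k$ is dense in $C^2(I)$.*

**Proof:** For bounded $g$ put $Tg(u)=\int g(v)\rho(v-u)\,dv$, which belongs to $C^2(I)$. If $g$ is also continuous, it is a bounded pointwise limit of functions $g_k$ that are constant on the cells of $\pi_k$. The set $\{\partial^\alpha\rho(\cdot-u):u\in I,\ |\alpha|\le2\}$ is compact in $L_1$, so $\|Tg_k-Tg\|\to0$.

The characteristic function of $\rho$ does not vanish near the origin. Hence the closure of $\bigcup V_k$ contains the real and imaginary parts of $e^{i\xi\cdot u}$ for all small $\xi$. Differentiating in $\xi$ at zero shows that it contains the polynomials, which are dense. ♣

## 3 Expansive Systems

Fix constants $\Delta>0$, $0<\theta<1$ and $B\ge1$. For $x,x'\in\Omega$ and $m\ge0$ consider the implication
$$\max_{|i|\le m}|x_i-x_i'|\le\Delta\quad\Longrightarrow\quad|x_0-x_0'|\le B\theta^m. \tag{2}$$

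**Definition:** A stationary law is *$(\Delta,\theta,B)$-expansive* if there is a set $\Lambda$ of probability one such that (2) holds for all $x,x'\in\Lambda$ and all $m\ge0$.

**Example:** Suppose that $|Fu-Fv|\ge\theta^{-1}|u-v|$ whenever $u,v$ lie in a given invariant set and $|u-v|\le\Delta$. Then all trajectories in that set satisfy (2). With suitable constants, so do the trajectories in a compact hyperbolic set of a diffeomorphism whose manifold is smoothly embedded in $I$. This is the familiar exponential closeness of nearby orbits; see [2] for the Axiom A case. The property passes to a scalar series $\phi(F^ix)$ whenever a delay map of $\phi$ is a smooth embedding, as in Takens's theorem [16]. In each case the constants do not depend on the invariant measure.

**Theorem 1** *There is an integer $k_0$, depending only on $d,\Delta,\theta,B,\rho$ and the sequence of partitions, such that for each $k\ge k_0$ every $(\Delta,\theta,B)$-expansive stationary law is determined by $\pi_k$.*

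If the law is that of a $\mu$-preserving map $F$, then the distribution of the record determines $\mu$, and determines $F$ up to a $\mu$-null set. Moreover, no stationary process in $I$ with nondegenerate dynamical noise has the same record distribution.

The resolution must be allowed to depend on the system. For any given instrument there is a chaotic system that exactly imitates white noise.

**Proposition 1** *Let $d=1$. For every $k$ there is a stationary trajectory of a Lipschitz map, expansive for some constants, whose record at resolution $k$ has the same law as that of an i.i.d. uniform sequence.*

**Proof:** Let $b=(b_1,\ldots,b_r)^T$ be a basis of $V_k$, orthonormal in $L_2[0,1]$, with $b_1=1$. Let $\mathbf e=(1,0,\ldots,0)^T=\int_0^1b$. For $0\le a<K$ define $g_a(u)=(2a+u)/(2K-1)$ and
$$\Gamma(u)=\frac1K\sum_a b(g_au)\,b(g_au)^T,\qquad w_a(u)=\frac1K\,b(g_au)^T\Gamma(u)^{-1}\mathbf e .$$
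As $K\to\infty$ the matrix $\Gamma(u)$ tends uniformly to the identity, so $Kw_a(u)\to1$ uniformly. Fix $K\geq 2$ so large that the $w_a$ are defined and positive. By construction $\sum_aw_a(u)\,b(g_au)=\mathbf e$, and in particular $\sum_aw_a=1$.

The Feller chain that moves from $u$ to $g_a(u)$ with probability $w_a(u)$ has a stationary version. Index it backwards in time. Then $X_{i+1}=F(X_i)$, where $F=g_a^{-1}$ on the disjoint intervals $g_a[0,1]$ and is linear between them. The process is expansive for any $\Delta<1/(2K-1)$.

For $v\in V_k$ one has $E(v(X_i)\mid X_{i+1},X_{i+2},\ldots)=\int_0^1v$. Integrating out $X_1,X_2,\ldots$ in turn gives $E\prod_{i=1}^np_{y_i}(X_i)=\prod_{i=1}^n\int_0^1p_{y_i}$. ♣

### 3.1 A Stability Inequality

Fix a finite set $\mathcal A\subset I$ and smooth functions $\psi_a\ge0$, $a\in\mathcal A$, such that $\sum_a\psi_a=1$ on $I$ and $\psi_a(u)=0$ when $|u-a|>\Delta/2$. For $x\in\Omega$ let $E_x$ denote expectation over independent labels $W_i$, $i\in\mathbb Z$, where $W_i=a$ with probability $\psi_a(x_i)$. Thus $|W_i-x_i|\le\Delta/2$ for all $i$. These labels are a device of the proof and are not observed.

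**Definition:** A *decoder* is a map $s:\mathcal A^{\mathbb Z}\to I$ such that $|s(w)-s(w')|\le B\theta^m$ whenever $w$ and $w'$ agree on $[-m,m]$. Its *defect* is the continuous function
$$\varphi(x)=E_x\sum_{l=1}^d\big(x_{0,l}-s_l(W)\big)^2, \tag{3}$$
where the subscript $l$ indicates a coordinate.

**Lemma 2** *Let $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$ be subsets of $\Omega$ such that, for each $m$, (2) holds for all $x,x'\in\Lambda_m$. Then there is a decoder such that $\varphi\le dB^2\theta^{2m}$ on $\Lambda_m$ for every $m$.*

**Proof:** Let $K_m(w)$ be the closure of
$$\{x_0:\ x\in\Lambda_m,\ |x_i-w_i|\le\Delta/2\text{ for }|i|\le m\}.$$
These compact sets decrease with $m$. The set $K_m(w)$ has diameter at most $B\theta^m$ and depends only on $w_{-m},\ldots,w_m$. Let $s(w)$ be the lexicographically least point in the intersection of the nonempty $K_m(w)$, and let $s(w)=0$ if all are empty.

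Suppose that $w,w'$ agree on $[-m,m]$. If $K_m(w)$ is empty then $s(w)=s(w')$, and otherwise both points lie in $K_m(w)$. Thus $s$ is a decoder. If $x\in\Lambda_m$, then $x_0$ and $s(W)$ both lie in $K_m(W)$ with probability one. ♣

For stationary laws $P,P'$ let $\delta_M(P,P')$ be the $\ell_1$ distance between the distributions of $M$ consecutive terms of their records.

**Theorem 2** *There are constants $k_0$, $A\ge2$ and $C_1,C_2,\ldots$, depending only on $d,\Delta,\theta,B,\rho$ and the partitions, with the following property. Let $k\ge k_0$, let $\varphi$ be the defect of any decoder, and let $P,P'$ be any stationary laws. Then for each $M\ge1$ and each 1-Lipschitz function $f:I^r\to[-1,1]$ of $r$ consecutive states,*
$$|E_Pf-E_{P'}f|\le C_r\Big(E_P\varphi+\theta^{M/8}+A^M\delta_M(P,P')\Big)^{1/2}. \tag{4}$$

The essential feature of (4) is that $E_{P'}\varphi$ does not appear. The proof is given in Section 6.

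**Proof of Theorem 1:** Lemma 2, with $\Lambda_m=\Lambda$ for all $m$, gives a decoder with $E_P\varphi=0$. If $P'$ has the same record distribution as $P$, then $\delta_M(P,P')=0$ for all $M$. Letting $M\to\infty$ in (4) shows that $P$ and $P'$ have the same finite dimensional distributions. ♣

## 4 Estimation and Testing

Fix $k\ge k_0$ and a constant $L$, and let $N$ be the number of cells of $\pi_k$.

**Definition:** A sequence $x=(x_1,\ldots,x_n)$ in $I$ is *admissible* if $x_{i+1}=G(x_i)$, $1\le i<n$, for some $L$-Lipschitz map $G:I\to I$, and if for all $m\ge0$ and $m<i,j\le n-m$,
$$\max_{|h|\le m}|x_{i+h}-x_{j+h}|\le\Delta\quad\Longrightarrow\quad|x_i-x_j|\le B\theta^m.$$

For any $x\in I^n$ let $P_x$ be the law of the periodic extension of $x$, shifted by a uniformly distributed amount. Suppose that $x$ is admissible. Apply Lemma 2, taking $\Lambda_m$ to consist of the shifts by $i$ with $m<i\le n-m$. This gives a decoder with
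$$E_{P_x}\varphi\le\frac{2dB^2}{(1-\theta^2)\,n}. \tag{5}$$

**Description of the Scheme:** Let $M=\max\{1,\lfloor\log n/(8\log AN)\rfloor\}$. Let $\hat Q_n$ be the empirical distribution of the $n$ cyclic blocks of length $M$ in $Y_1,\ldots,Y_n$. Let $Q_x$ be the distribution of $M$ consecutive terms of the record of $P_x$. The scheme *accepts* if there is an admissible $x'\in I^n$ such that
$$\|\hat Q_n-Q_{x'}\|_1\le n^{-1/4}. \tag{6}$$
In that case it selects such an $x'$, and lets $\hat F_n$ be an $L$-Lipschitz map generating it. Otherwise it *rejects*, and $\hat F_n$ is arbitrary. As the data take finitely many values, any selection is measurable. No claim is made about computational efficiency.

**Theorem 3** *There are constants $C<\infty$ and $\gamma>0$, depending on $d,\Delta,\theta,B,L$ and the instrument, such that for every $n$ and every sequence of states $x\in I^n$, the following hold with probability at least $1-Cn^{-2}$.*

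*(a) If $x$ is admissible, the scheme accepts.*

*(b) If the scheme accepts, then, whether or not $x$ is admissible,*
$$\frac1n\sum_{i=1}^{n-1}|x_{i+1}-\hat F_n(x_i)|\le Cn^{-\gamma}. \tag{7}$$

**Proof:** It suffices to consider large $n$, for which $(AN)^M\le n^{1/8}$. Note that $E\hat Q_n=Q_x$. Each coordinate of $\hat Q_n$ is an average of $n$ indicators, and indicators of disjoint blocks are independent. Its variance is therefore at most $2M/n$, and
$$E\|\hat Q_n-Q_x\|_1\le N^M(2M/n)^{1/2}\le n^{-1/4}/2 .$$

McDiarmid's inequality [11] states that a function of $n$ independent variables, each of which can change its value by at most $c$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/nc^2)$. Here $c=2M/n$. It follows that $\|\hat Q_n-Q_x\|_1\le n^{-1/4}$ outside an event of probability at most $\exp(-n^{1/2}/8M^2)\le Cn^{-2}$. This gives (a).

If in addition the scheme accepts, then $\delta_M(P_{x'},P_x)\le2n^{-1/4}$. Apply Theorem 2 with $P=P_{x'}$, $P'=P_x$ and $f(u,v)=|v-\hat F_n(u)|/(1+L)$. By (5) and the choice of $M$, the right side of (4) is $O(n^{-\gamma})$ for some $\gamma>0$. Since $E_{P_{x'}}f\le1/n$, inequality (7) follows. ♣

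**Corollary 1** *(a) Suppose that the states obey Model I, that $F:I\to I$ is $L$-Lipschitz, and that every initial segment of the trajectory is admissible. Then with probability one the scheme accepts for all large $n$, and*
$$\frac1n\sum_{i=1}^n|\hat F_n(x_i)-F(x_i)|=O(n^{-\gamma}).$$
*If the empirical distributions of the states converge weakly to $\mu$, then $\hat F_n\to F$ uniformly on the support of $\mu$.*

*(b) Suppose that the states lie in $I$ and obey Model II, with any measurable $F$ and with $Z_1$ not almost surely zero. Then with probability one the scheme rejects for all large $n$.*

**Proof:** Condition on the states. By the Borel–Cantelli lemma, the conclusions of Theorem 3 hold for all large $n$. This gives the first assertions of (a). The functions $|\hat F_n-F|$ are then $2L$-Lipschitz, and each ball centered in the support of $\mu$ is visited with positive lower frequency. Uniform convergence follows from compactness of the support.

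For (b), note that $c=\inf_uE|Z_1-u|>0$. For a fixed continuous $G:I\to I$, the bounded variable $|X_{i+1}-G(X_i)|$ has conditional mean at least $c$ given the past. By the strong law for martingale differences, its averages have limit inferior at least $c$. Apply this to each member of a finite $c/2$-net of the $L$-Lipschitz maps. It follows that, for all large $n$, no $L$-Lipschitz map satisfies (7). The scheme must therefore reject. ♣

**Remark:** Neither part requires stationarity. In (b) the dynamical noise may be arbitrarily small in comparison with both the cells and the measurement noise.

## 5 Systems without Expansiveness

### 5.1 Polynomial Recursions

Let $d=1$, and consider stationary laws under which
$$x_0^D=Q(x_{-r},\ldots,x_r)\quad\text{with probability one}, \tag{8}$$
where $Q$ is a polynomial of total degree less than $D$. For $a\ne0$, the logistic recursion $x_1=ax_0(1-x_0)$ and the Hénon recursion $x_1=1-ax_0^2+bx_{-1}$ have this form. The form is preserved when a bounded range of states is rescaled to $[0,1]$. No hyperbolicity is assumed.

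**Theorem 4** *Let $\rho$ be Gaussian, and fix $D$ and $Q$. For all sufficiently large $k$, every stationary law satisfying (8) is determined by $\pi_k$.*

**Proof:** In this proof let $\varphi=(x_0^D-Q)^2=x_0^{2D}-\tilde Q$, so that $\deg\tilde Q<2D$. For a power series put $\|\sum c_\alpha x^\alpha\|_R=\sum|c_\alpha|R^{|\alpha|}$. Choose $R\ge4$ such that $\|\tilde Q\|_R\le R^{2D}/4$. Then choose $0<\eta\le1/4$ such that
$$\Big(\frac{1+\eta}{1-2\eta}\Big)^{2r}\le2,\qquad \|\varphi\|_R\big((1+\eta)^{2r+1}-1\big)\le\frac14. \tag{9}$$

For large $k$ there are functions $v_l=u^l+e_l\in V_k$, $1\le l\le2D$, with $\|e_l\|_R\le\eta$. To see this, note that the operator $T$ of Lemma 1 is triangular with unit diagonal on polynomials, so $u^l=Tg$ for some polynomial $g$. Put $\bar\rho(v)=\sup\{|\rho(v-z)|:z\in\mathbb C,\ |z|\le2R\}$, which has Gaussian tails. Cauchy's estimates give $\|Th\|_R\le2\int|h|\bar\rho$. Finally, $g$ can be approximated in $L_1(\bar\rho\,dv)$ by functions constant on the cells of $\pi_k$.

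Consider products $c\prod_ig_i(x_i)$ over finitely many distinct sites, in which each $g_i$ is either a power $u^l$ with $l\ge1$, or one of the $v_l$. Give $u^l$ the weight $R^l$ and $v_l$ the weight $(1-2\eta)R^l$. The weight of a product is $|c|$ times the weights of its factors, and it bounds the absolute value of the product on $\Omega$. Call a product *finished* if it contains no powers. An unfinished product of weight $\omega$ is rewritten by one of two rules.

(i) Suppose that some site $j$ carries a power $l>2D$. At each site within distance $r$ of $j$ that carries a factor $v_h$, expand that factor as the power series $u^h+e_h$. Then replace $x_j^{2D}$ by $\tilde Q\circ S^j$. By (9) and the choice of $R$, the resulting products have total weight at most $\omega/2$. The error committed is at most $\omega\,\varphi\circ S^j$ in absolute value.

(ii) Otherwise replace one power $u^l$ by $v_l-e_l$, and expand $e_l$. There is no error, and the total weight becomes at most $(1-\eta)\omega$.

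Start from products of total weight $\omega_0$ and apply the rules repeatedly to all unfinished products. The unfinished weight tends to zero geometrically, and the finished products have total weight at most $\omega_0$. Each use of (i) destroys at least half the weight involved, so the products subjected to (i) have total weight at most $2\omega_0$. The original sum therefore equals $G+\mathcal E$, where $G$ is a uniformly convergent sum of finished products and
$$|\mathcal E|\le\sum_jb_j\,\varphi\circ S^j,\qquad b_j\geq 0,\qquad\sum_jb_j\le2\omega_0. \tag{10}$$

Let $P$ satisfy (8), and let $P'$ be a stationary law with the same record distribution. Then $E_PG=E_{P'}G$ for each such $G$. Every exponent in $\varphi$ is at most $2D$. Replace each power $u^l$ in $\varphi$ by $v_l-e_l$. By (9), this expresses $\varphi$ as finished products plus other products of total weight at most $1/4$. Hence $\varphi=G+\mathcal E$ with $\sum b_j\le1/2$. Since $E_P\varphi=0$, one has $E_PG=0$, and stationarity gives
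$$E_{P'}\varphi=E_{P'}\mathcal E\le\tfrac12E_{P'}\varphi .$$
Thus $E_{P'}\varphi=0$, and errors of the form (10) vanish almost surely under both laws. Rewriting an arbitrary monomial now shows that $P$ and $P'$ have the same mixed moments. Therefore $P=P'$. ♣

### 5.2 Zero Entropy

For systems of zero entropy no regularity is needed, and one instrument serves for all of them.

**Theorem 5** *For all sufficiently large $k$, depending only on $d$, $\rho$ and the partitions, every stationary law with zero Kolmogorov–Sinai entropy is determined by $\pi_k$.*

**Proof:** By Lemma 1, for large $k$ the space $V_k$ contains functions $v_1,\ldots,v_d,v_*$ that are as close as desired in $C^2(I)$ to $u_1,\ldots,u_d$ and $\sum u_l^2$. Given $z\in I$, choose $c_0,\ldots,c_d$ so that $f_z=v_*-c_0-\sum c_lv_l$ and its gradient vanish at $z$. These coefficients are bounded uniformly in $z$, so the Hessian of $f_z$ is positive definite on $I$ when the approximations are close enough. Thus $f_z\in V_k$ is positive except at $z$. Consequently a probability measure on $I$ that integrates $p=(p_y)_{y\in\pi_k}$ to $p(z)$ is the point mass at $z$. In particular, $p$ is injective.

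Let $X$ have zero entropy, let $Y$ be its record, and write $Y^-=(Y_i)_{i<0}$. The entropy addition formula $h(X,Y)=h(X)+H(Y_0\mid Y^-,X)$ (see [4]) gives
$$H(Y_0\mid Y^-)\le H(Y_0\mid Y^-,X).$$
Hence $Y_0$ and $X$ are conditionally independent given $Y^-$, and the conditional distribution of $Y_0$ given $Y^-$ is $p(X_0)$. It follows that $X_0=\xi(Y^-)$ for a Borel function $\xi$.

Let $X'$ be stationary, with record $Y'$ distributed as $Y$. The conditional distribution of $Y_0'$ given $Y'^-$ equals both $p(\xi(Y'^-))$ and $E(p(X_0')\mid Y'^-)$. By the first paragraph, $X_0'=\xi(Y'^-)$. Thus $X$ and $X'$ are the same function of their records, and have the same law. ♣

**Remark:** Theorems 1, 4 and 5 do not cover all smooth systems. Sampled flows of positive entropy, for example, are left open.

## 6 Proof of Theorem 2

The plan is to expand the defect $\varphi$ in functions whose expectations can be read from the record, with an error bounded by a small multiple of $\varphi$ and its shifts. Define
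$$\lambda=\theta^{-1/4},\quad B_1=\sum_{m\ge0}2B\theta^{m-1}\lambda^{2m},\quad R=4(d+1)B_1,\quad C_0=1+\sum_a\|\psi_a\|,$$
and for $\eta>0$ let
$$\beta=\sum_{m\ge0}2B\theta^{m-1}\lambda^{2m}\big[(1+RC_0\eta)^{2m+1}-1\big].$$
Since $\theta\lambda^2<1$, dominated convergence shows that $\beta\to0$ as $\eta\to0$. Fix $\eta$ so that $1+\eta\le\lambda^{1/2}$ and $\beta\le1/(16d\lambda)$.

In what follows $q$ denotes a monomial on $I$ of degree at most two, possibly the constant 1. By Lemma 1 there is a $k_0$ for which one can find functions
$$v_{a,q}=\psi_aq+e_{a,q}\in V_{k_0}\quad\text{with}\quad\sum_{a\in\mathcal A}\|e_{a,q}\|\le\eta\ \text{ for each }q. \tag{11}$$
None of these choices depends on the decoder.

**Definition:** A *term* is an expression
$$t(x)=\sum_{a\in\mathcal A^U}c(a)\prod_{i\in U}\big[\psi_{a_i}(x_i)f_i(x_i)+e_i(a_i,x_i)\big], \tag{12}$$
where $U$ is a finite interval of integers, $c$ is a real function, and each site $i\in U$ is designated as one of two kinds.

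- At a *plain* site, $f_i$ is a monomial $q$ and $e_i(a,\cdot)=e_{a,q}$, so the bracket equals $v_{a_i,q}(x_i)$.
- At a *marked* site, $f_i$ is any element of $C^2(I)$ and $e_i=0$.

A term is *plain* if all its sites are plain. The *weight* of the expression (12) is
$$\operatorname{wt}(t)=\lambda^{|U|}\,\max|c|\prod_{i\text{ marked}}R\|f_i\|.$$

Every term satisfies $t(x)=E_x\tilde t(W,x)$, where
$$\tilde t(w,x)=\sum_{a\in\mathcal A^U}c(a)\prod_{i\in U}\big[\mathbf 1\{a_i=w_i\}f_i(x_i)+e_i(a_i,x_i)\big].$$
The absolute values of the $i$th bracket, summed over $a_i$, total at most $1+\eta$ at a plain site and at most $\|f_i\|$ at a marked site. Therefore
$$\sup|t|\le\sup|\tilde t|\le\lambda^{-|U|/2}\operatorname{wt}(t). \tag{13}$$
In particular, a series of terms with finite total weight converges absolutely and uniformly.

Call $H:\mathcal A^{\mathbb Z}\to[-1,1]$ *regular at $j$* if $|H(w)-H(w')|\le2B\theta^m$ whenever $w,w'$ agree on $[j-m,j+m]$. The following lemma is proved after the theorem.

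**Lemma 3** *Let $\varphi$ be the defect of a decoder, let $H$ be regular at 0, and let $\Psi(x)=q(x_0)E_xH(W)$. Then $\Psi=G+\mathcal E$ on $\Omega$, where $G$ is a sum of plain terms of total weight at most $2\lambda B_1$, and*
$$|\mathcal E|\le\sum_{j\in\mathbb Z}b_j\,\varphi\circ S^j\quad\text{for constants }b_j\ge0\text{ with }\sum_jb_j\le\frac1{8d}.$$

**Proof of Theorem 2:** Write $v_{a,q}=\sum_{y\in\pi_{k_0}}g_{a,q}(y)p_y$, and choose $A\ge2$ so that $\sum_a|g_{a,q}(y)|\le A$ for all $q$ and $y$. A plain term is then the conditional expectation, given the states, of a function of $(Y_i)_{i\in U}$ bounded by $A^{|U|}\max|c|$. Use this fact when $|U|\le M$, and use (13) when $|U|>M$. For every plain term one obtains
$$|E_Pt-E_{P'}t|\le\kappa\operatorname{wt}(t),\qquad\text{where }\ \kappa=2\theta^{M/8}+A^M\delta_M(P,P').$$
By stationarity, each function $\Psi$ of Lemma 3 therefore satisfies
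$$|E_P\Psi-E_{P'}\Psi|\le2\lambda B_1\kappa+\frac{E_P\varphi+E_{P'}\varphi}{8d}. \tag{14}$$

The functions $1$, $s_l$ and $s_l^2$ are regular at 0. Expanding the squares in (3) thus writes $\varphi$ as a combination of functions $\Psi$, with coefficients of total absolute value $4d$. It follows from (14) that
$$E_{P'}\varphi-E_P\varphi\le8d\lambda B_1\kappa+\tfrac12(E_P\varphi+E_{P'}\varphi),$$
and hence
$$E_{P'}\varphi\le3E_P\varphi+16d\lambda B_1\kappa. \tag{15}$$

Now let $f$ be as in the theorem, and put $H(w)=\theta^{r-1}f(s(w),s(Sw),\ldots,s(S^{r-1}w))$. This function is regular at 0. For $m\ge r-1$ the required bound follows from the decoder property, and for smaller $m$ it follows from $|H|\le\theta^{r-1}$. Moreover
$$|f(x_0,\ldots,x_{r-1})-\theta^{1-r}E_xH(W)|\le\sum_{i=0}^{r-1}\varphi(S^ix)^{1/2}.$$
Integrate this inequality under $P$ and under $P'$, and apply Jensen's inequality, (14) and (15). This gives (4) when $E_P\varphi+\kappa\le1$. In the remaining case (4) holds because $|f|\le1$. ♣

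**Proof of Lemma 3:** The proof has three steps.

*Step 1: Multiplication by a regular function.* Let $t$ be a term in which site $j$ is marked and $f_j$ is a monomial $q$. Let $\omega=\operatorname{wt}(t)/(R\|q\|)$, and let $H$ be regular at $j$. We claim that $E_x[\tilde t(W,x)H(W)]$ is a sum of two families of terms:

- *principal* terms, of total weight at most $B_1\omega$, whose marked sites are those of $t$ other than $j$;
- further terms, of total weight at most $\beta\omega$.

Put $D_m=[j-m,j+m]$. Let $H^{(m)}(w)$ be the value of $H$ after all labels outside $D_m$ are replaced by a fixed label. Taking successive differences gives $H=\sum_{m\ge0}H_m$, where $H_m$ depends only on the labels in $D_m$ and $|H_m|\le2B\theta^{m-1}$.

Fix $m$, and write $E_x[\tilde tH_m]$ as a sum over $a\in\mathcal A^U$ and $w\in\mathcal A^{D_m}$. Each summand is $c(a)H_m(w)$ times one factor for each site of $U\cup D_m$. A site in $U\setminus D_m$ retains its factor from (12). At a site $i\in D_m$, abbreviate $\mathbf 1=\mathbf 1\{a_i=w_i\}$ and split the factor, a function of $x_i$, as follows.

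| Site $i$ | Factor | Main part | Correction |
|---|---|---|---|
| plain, with monomial $q'$ | $\psi_{w_i}(\mathbf 1q'+e_{a_i,q'})$ | $\mathbf 1v_{a_i,q'}$ | $e_{a_i,q'}(\psi_{w_i}-\mathbf 1)$ |
| marked, $i\ne j$ | $\mathbf 1\psi_{w_i}f_i$ | $\mathbf 1\psi_{a_i}f_i$ | $0$ |
| $i=j$ | $\mathbf 1\psi_{w_i}q$ | $\mathbf 1v_{a_i,q}$ | $-\mathbf 1e_{a_i,q}$ |
| not in $U$ | $\psi_{w_i}$ | $v_{w_i,1}$ | $-e_{w_i,1}$ |

By (11), the norms of the corrections at any one site, summed over the labels at that site, total at most $C_0\eta$.

Expand the product. Let $J\subseteq D_m$ be the set of sites at which the correction is chosen, and fix the labels at those sites. At every other site only one label remains, and its factor is of plain or marked form. Designate each $i\in J$ as marked, with $f_i$ equal to its correction. This is done by inserting $1=\sum_b\psi_b(x_i)$, with a coefficient that does not depend on the new label $b$. The result is a term on the interval $U\cup D_m$, which has at most $|U|+2m$ sites. Its weight is at most
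$$2B\theta^{m-1}\lambda^{2m}\,\omega\prod_{i\in J}R\,\|\text{correction at }i\|.$$

The terms with $J=\emptyset$ are the principal terms, and summing over $m$ bounds their weight by $B_1\omega$. For the others, summing the last product over labels and over nonempty $J$ gives at most $(1+RC_0\eta)^{2m+1}-1$. Summing over $m$ then gives $\beta\omega$. The claim follows.

*Step 2: Removal of a marked site.* We claim that any term $t$ with a marked site $j$ is a sum of terms of total weight at most $\operatorname{wt}(t)/2$, plus an error bounded in absolute value by $\operatorname{wt}(t)\,\varphi\circ S^j$.

Write $f=f_j$, and assume that $f\ne0$. Put $q_0=1$ and $q_l(u)=u_l$ for $1\le l\le d$. Put $h_0(z)=f(z)-z\cdot\nabla f(z)$ and $h_l=\partial_lf$. By Taylor's theorem,
$$\Big|f(u)-\sum_{l=0}^dh_l(z)q_l(u)\Big|\le\|f\|\,|u-z|^2\qquad\text{for }u,z\in I. \tag{16}$$
Each $h_l$ is bounded by $\|f\|$ and has Lipschitz constant at most $2\|f\|$. Hence $K_l(w)=h_l(s(S^jw))/\|f\|$ is regular at $j$.

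Let $t_l$ be the term obtained from $t$ by replacing $f_j$ with $q_l$, the site remaining marked. Then $\tilde t=f(x_j)\tilde t_0$ and $\tilde t_l=q_l(x_j)\tilde t_0$. By (13), $\|f\|\sup|\tilde t_0|\le\operatorname{wt}(t)$. Take $u=x_j$ and $z=s(S^jW)$ in (16), multiply by $|\tilde t_0|$, and apply $E_x$. This gives
$$\Big|t(x)-\|f\|\sum_{l=0}^dE_x\big[\tilde t_l(W,x)K_l(W)\big]\Big|\le\operatorname{wt}(t)\,\varphi(S^jx).$$
Apply Step 1 to each $t_l$, for which $\omega=\operatorname{wt}(t)/(R\|f\|)$. After multiplication by $\|f\|$, the resulting terms have total weight at most
$$\frac{(d+1)(B_1+\beta)}{R}\operatorname{wt}(t)\le\frac12\operatorname{wt}(t).$$

*Step 3: Iteration.* Let $t$ be the term with $U=\{0\}$, $c=1$, and a marked site carrying $q$. Then $\tilde t=q(x_0)$, so $\Psi=E_x[\tilde tH]$. By Step 1, with $\omega=\lambda$, the function $\Psi$ is a sum of plain terms of total weight at most $\lambda B_1$ and of terms with marked sites, of total weight at most $\lambda\beta$.

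Apply Step 2 to every term that is not plain, and repeat indefinitely. The terms created in round $n$ have total weight at most $2^{-n}\lambda\beta$. By (13), the part that is not yet plain tends uniformly to zero. The plain terms collected along the way have total weight at most $\lambda B_1+\lambda\beta\le2\lambda B_1$.

Let $b_j$ be the total weight of the terms to which Step 2 is applied at site $j$. The accumulated error is at most $\sum_jb_j\,\varphi\circ S^j$, and $\sum_jb_j\le2\lambda\beta\le1/(8d)$. ♣
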